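# Sampling Hidden States under a Well-Specified Mixture of Smooth Covariance Structures: A Cost Almost Linear in Sample Size and Polynomial in Duration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A densely recorded signal with changing covariance can be modeled by a hidden continuous-time Markov chain that selects one of $M$ dependent Gaussian curves. The $n$ observations remain dependent given the states, so the likelihood is a sum of $M^n$ terms with no forward–backward recursion. We prove that the posterior can nevertheless be sampled efficiently. The result concerns a class of smooth stationary kernels, positive noise variance, and arbitrary observation times of total duration $T$. For any $\delta>0$, a block-based particle sampler attains total variation error $\varepsilon$, on average over data drawn from the model, in $n^{1+\delta}\,\mathrm{poly}(T/\varepsilon)$ real arithmetic operations. The class contains the squared exponential convolution kernels in which at most one state has a shared component rougher than its private component. For these kernels, unknown parameters and a bounded unknown number of states can also be sampled in polynomial time under compactly supported priors. In contrast, for two states with a common length scale, samplers that alternate between curves and states need superpolynomially many steps from some initial distributions. The main tool is a screening inequality that holds uniformly over designs and state sequences.

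**Keywords:** Conditionally dependent data, Continuous-time hidden Markov model, Gaussian process prior, Screening effect, Sequential Monte Carlo

## 1 Introduction

Wearable sensors produce long, densely sampled curves in which different activities have similar means but different covariances. Yu et al. (2025) model such data by a functional regression with varying structures (FRVS). A hidden continuous-time Markov chain selects one of $M$ curves, and the curves have a convolution Gaussian process (GP) prior with squared exponential kernels. They identify computation as the main obstacle. Once the curves are integrated out, the forward–backward algorithm (Rabiner, 1989) no longer applies, and there are $M^n$ state sequences. Their curve-based sampling scheme performs well in experiments, but it has no bound on its running time.

Whether an efficient and accurate sampler exists is not clear from earlier work. Approximate inference in conditionally Gaussian networks is NP-hard in the worst case (Lerner and Parr, 2001). Particle methods that integrate out the Gaussian variables are well established (Chen and Liu, 2000; Whiteley et al., 2010), including for mixtures of GPs (Härkönen et al., 2022). Their error bounds assume either mixing (Del Moral, 2004; Marion et al., 2023) or a bound on the divergence between the intermediate and final targets (Golowich et al., 2026). The difficulty is to verify such an assumption. A densely observed smooth curve reveals a growing number of its derivatives to growing precision, so dependence becomes stronger as the sampling frequency rises. We know of no published polynomial bound for the FRVS model that is uniform in frequency and duration.

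Our argument shows that predicting the future requires very little knowledge of the past *states*, although it depends strongly on the past *observations*. First, distant observations are screened off by recent ones. Known screening results mainly concern kernels of finite smoothness (Stein, 2011; Schäfer et al., 2021), whereas we need a bound for very smooth kernels that is uniform over the irregular gaps created by switching. Second, the recent states can be replaced by a short summary that loses almost no information.

The paper makes three contributions. (1) For smooth stationary kernels satisfying the conditions of Section 2, and for data drawn from the model, we sample the state sequence and estimate the likelihood at a cost almost linear in $n$ and polynomial in the duration. The exponents do not depend on $M$, the switching rates or the signal-to-noise ratio. (2) For a compact family of convolution kernels, we sample the parameters and the number of states as well. (3) For two states with a common length scale, we prove that alternating between curves and states mixes superpolynomially slowly, even when both conditional draws are exact.

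Section 2 gives the model and Section 3 the sampler. Section 4 states the results and Section 5 discusses their limits. The proofs are in the appendices.

## 2 Functional Regression Model with Varying Covariance Structures

### 2.1 The Model

Let $0\le t_1<\dots<t_n$ be arbitrary fixed times. The *duration* $T$ is the number of intervals $[j,j+1)$, $j\in\mathbb Z$, that contain an observation time. Thus $T\le\min(n,1+t_n)$.

Let $z(t)$ be a Markov chain on $\{1,\dots,M\}$ with generator $Q=(q_{mh})$ and any initial law. Write $z_i=z(t_i)$ and $z=(z_1,\dots,z_n)$. Independently, let $(f_1,\dots,f_M)$ be a centered stationary GP with spectral density matrix $S$, so that
$$\operatorname{Cov}(f_m(t),f_h(t'))=\int e^{\mathrm i\omega(t-t')}S_{mh}(\omega)\,d\omega .$$
Given the states and curves, the observations are independent, with
$$y_i\sim N\big(f_{z_i}(t_i),\sigma^2\big),\qquad \sigma^2>0. \tag{1}$$
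We write $\mathbf f$ for all $nM$ curve values, $f_z=(f_{z_i}(t_i))_{i\le n}$, and $K_z$ for the covariance of $f_z$ given $z$.

We assume the following for some constants $B\ge1$ and $\beta\ge1$.

- **(C1)** $M\le B$, and $|q_{mm}|\le B$ for all $m$.
- **(C2)** $\operatorname{tr}S(\omega)\le B\sigma^2\exp(-|\omega|^\beta/B)$ for all $\omega$.
- **(C3)** $S(\omega')\preceq\exp\{B(1+\max(|\omega|,|\omega'|))^{\beta-1}|\omega-\omega'|\}\,S(\omega)$ for all $\omega,\omega'$.

Finite sums of squared exponential kernels with positive semidefinite matrix coefficients satisfy (C2) and (C3) with $\beta=2$. Such sums of Cauchy kernels satisfy them with $\beta=1$.

The convolution kernel of Yu et al. (2025) has $S=vv^T+\operatorname{diag}(w_1^2,\dots,w_M^2)$, where
$$v_m(\omega)=\upsilon_{m0}A_{m0}^{-1/2}e^{-\omega^2/(2A_{m0})},\qquad w_m(\omega)=\upsilon_{m1}A_{m1}^{-1/2}e^{-\omega^2/(2A_{m1})}$$
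describe its shared and private components. Let $\Theta$ collect $M$, the off-diagonal rates, $\sigma^2$ and the kernel parameters. Let $\mathcal P_B$ be the set of $\Theta$ for which $M\le B$, all other coordinates lie in $[1/B,B]$, and
$$A_{m1}\ge A_{m0}\quad\text{for all states }m\text{ except at most one}. \tag{2}$$
Appendix A shows that (C1)–(C3) hold uniformly on $\mathcal P_B$, with $\beta=2$ and a larger constant. Every simulated or fitted kernel whose parameters are listed by Yu et al. (2025) satisfies (2).

### 2.2 Bayesian Inference

Our target is $p(z\mid y)$, or $p(\Theta,z\mid y)$ when the parameters are unknown. Accuracy is measured by the total variation distance $d_{\rm TV}$ between laws of the *entire* sequence, averaged over $y$ drawn from the model. The curves can afterwards be drawn from their Gaussian conditional law without increasing this distance. That optional step is not included in our costs.

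Real arithmetic, elementary functions and uniform random draws have unit cost. So does one evaluation of the kernel or of a transition probability.

## 3 Block-Based Sampling Scheme for the Hidden States

### 3.1 Interpolated Likelihood

Rescale so that $\sigma=1$. Given $\varepsilon\in(0,1)$ and a sufficiently large constant $L_0$, put
$$L=\max\{L_0,\log(n/\varepsilon)\},\qquad \Omega=(20BL)^{1/\beta},\qquad d=\lceil e^2\Omega+5L\rceil .$$
On each occupied unit interval, replace $f_m$ by its polynomial interpolant $\tilde f_m$ at $d$ Chebyshev nodes. A tilde marks quantities in the resulting model.

The node values form a Gaussian vector $U$ of dimension $r=MdT=O(LT)$ and covariance $\Psi$. We have $\tilde f_m(t_j)=a_{jm}^TU$ for known vectors $a_{jm}$. For a sequence $x$ of length $i$, put $P=\sum_{j\le i}a_{jx_j}a_{jx_j}^T$ and $g=\sum_{j\le i}y_ja_{jx_j}$. Then
$$-2\log\tilde p(y_{\le i}\mid x)=i\log2\pi+\sum_{j\le i}y_j^2+\log\det(I+\Psi P)-g^T(I+\Psi P)^{-1}\Psi g. \tag{3}$$

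### 3.2 Sampling Procedure

Let $h=1/\lceil8B^2T/\varepsilon\rceil$. A *block* is a nonempty set of all indices whose times lie in one cell $[jh,(j+1)h)$. The blocks end at indices $i_1<\dots<i_b=n$, and $b\le T/h$.

Call a sequence *admissible* if it changes state at most once inside each block. Changes between blocks are unrestricted. Put $\gamma_l(x)=\tilde p(z_{\le i_l}=x,\,y_{\le i_l})$ and $\gamma_0=1$.

**Algorithm 1.** Start with $N$ empty sequences $x_0^1,\dots,x_0^N$ and $\hat Z_0=1$. For $l=1,\dots,b$:

1. For each $j$, list every admissible extension $x$ of $x_{l-1}^j$ to block $l$, with weight $\gamma_l(x)/\gamma_{l-1}(x_{l-1}^j)$.
2. Set $\hat Z_l=\hat Z_{l-1}\times(\text{sum of all weights})/N$, and normalize the weights to a distribution $\mu_l$.
3. Draw $x_l^1,\dots,x_l^N$ independently from $\mu_l$.

Return $\hat z=x_b^1$ and $\hat Z=\hat Z_b$.

This is a fully adapted particle filter (Pitt and Shephard, 1999) with the Gaussian variables integrated out, as in Chen and Liu (2000). The blocks keep the number of resampling steps bounded as the frequency grows.

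In a block of $n_l$ observations, a particle has at most $M^2n_l$ extensions. Their statistics $(P,g)$ and prior probabilities come from cumulative sums and products, and (3) costs $O(r^3)$. The total cost is therefore
$$O(nNL^3T^3). \tag{4}$$

## 4 Theoretical Results

### 4.1 Accuracy and Cost of the Sampler

Let $\hat p(\cdot\mid y)$ be the law of $\hat z$ given the data.

**Theorem 1.** *Assume (C1)–(C3), with known parameters, and let $\delta\in(0,1)$. There are constants $L_0$ and $C$, depending only on $B,\beta,\delta$, such that the following holds for every design and every $\varepsilon\in(0,1)$. With*
$$N=\big\lceil C(n/\varepsilon)^{\delta/2}(T/\varepsilon)^{4\beta+3}\big\rceil,$$
*Algorithm 1 uses $O\big(n^{1+\delta}(T/\varepsilon)^{4\beta+6}\big)$ operations. If $y$ is drawn from model (1), then*
$$\mathrm E\,d_{\rm TV}\big(\hat p(\cdot\mid y),p(\cdot\mid y)\big)\le\varepsilon,\qquad \mathrm E\left|\frac{\hat Z}{p(y)}-1\right|\le\varepsilon .$$

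The proof is in Appendix D.

**Remark 1.** For a fixed model observed on $[0,1]$, the cost at fixed accuracy is $O(n^{1+\delta})$. Up to the factor $n^\delta$, this is the order of the forward–backward algorithm. Since $T\le n$, the cost is polynomial in $n$ and $1/\varepsilon$ for every design, including designs whose frequency and duration both grow as powers of $n$.

### 4.2 Unknown Parameters and Number of States

**Theorem 2.** *Consider the convolution kernel, with a fixed initial law for each $M$. Let $\Theta$ have any prior on $\mathcal P_B$ that can be sampled at unit cost, and let $y$ be drawn from the prior predictive law. For every design and all $\delta,\varepsilon\in(0,1)$, one can sample $p(\Theta,z\mid y)$ with expected total variation error at most $\varepsilon$ in*
$$O\big(n^{3/2+\delta}(T/\varepsilon)^{c}\big)$$
*operations. Here $c$ depends only on $B$, and the implied constant only on $B$ and $\delta$. If $\sigma^2$ is known, $n^{3/2+\delta}$ can be replaced by $n^{1+\delta}$.*

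The proof is in Appendix E. It needs no identifiability or separation of the states.

### 4.3 A Screening Inequality

Write $I_z$ for mutual information under the Gaussian law of $y$ given the sequence $z$.

**Theorem 3.** *Assume (C1)–(C3). There is a constant $C=C(B,\beta)$ with the following property. Let $L\ge\max(C,\log n)$ and $W\ge CL^{1-1/\beta}\log L$. Partition $\{1,\dots,n\}$ into $\mathcal A,\mathcal B,\mathcal C$ so that, for some $a$, we have $t_j\le a$ on $\mathcal A$ and $t_j\ge a+W$ on $\mathcal C$. Then, for every design and every $z$,*
$$I_z(y_{\mathcal A};y_{\mathcal C}\mid y_{\mathcal B})\le CL^{2-1/\beta}/W .$$

The proof is in Appendix B.

**Remark 2.** Our bound on the number of particles is exponential in the information discarded, so Theorem 1 needs that information to be $o(L)$. For squared exponential kernels, Theorem 3 achieves this with a window slightly longer than $\sqrt L$. Recording the exact switching indices in that window could still cost order $L$ per switch, which is too much. Appendix C records a point inside each constant piece and the approximate amount of information that the piece supplies.

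### 4.4 Slow Mixing of Alternating Samplers

**Theorem 4.** *Let $M=2$ and $t_i=i/n$. Take the convolution kernel with $A_{10}=A_{11}=A_{20}=A_{21}$, and let all parameters be fixed, positive and known. With probability tending to one over $y$ drawn from the model, there is an initial law, of density at most $n^3$ relative to $p(\mathbf f,z\mid y)$, with the following property. Apply any sequence of at most*
$$n^{\log n/(400\log\log n)}$$
*Markov transitions, each of which preserves the posterior and either leaves $\mathbf f$ unchanged or changes at most half of the $z_i$. The resulting law is at total variation distance at least $0.4$ from the posterior.*

The proof is in Appendix F.

**Remark 3.** Theorem 4 covers single-site Gibbs sampling. It also covers the curve-based scheme when its proposal curve is held fixed or its inner chain is run to stationarity. It does not cover adaptation that breaks invariance. The obstruction is a form of label trapping (Celeux et al., 2000), and a move that swaps all labels at once could cross it. Theorem 1 applies to the same model without such a move.

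## 5 Discussion

For well-specified data and kernels satisfying (C1)–(C3), conditional dependence does not force a search over exponentially many state sequences. At fixed duration and accuracy, a higher sampling frequency increases the cost almost linearly.

The guarantee has limits. It is an average over model data and does not cover arbitrary signals. The constants and the power of $T/\varepsilon$ are large, rounding error is not analyzed, and we report no experiments. Two classes of kernels remain open for this argument: Matérn kernels, which violate (C2), and general convolution kernels outside (2), which can violate (C3).

## Appendix A Kernel Conditions and Interpolation

In Appendices A–E, constants depend only on $B$ and $\beta$ unless stated otherwise. The notation $o(\cdot)$ refers to $L\to\infty$, uniformly over models and designs. We take $L$ large and use $n/\varepsilon\le e^L$. Except in Lemma 1 and Appendix E, we set $\sigma=1$.

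**Lemma 1.** *On $\mathcal P_B$ we have $\pm\partial_\omega S\preceq C|\omega|S$, and $\pm\partial_\theta S\preceq C(1+\omega^2)S$ for each kernel parameter $\theta$. Hence (C1)–(C3) hold uniformly with $\beta=2$.*

*Proof.* For $x\in\mathbb C^M$,
$$x^*Sx=|x^*v|^2+\sum_m|x_m|^2w_m^2 .$$
By (2), $v_m\le Cw_m$ for all $m$ except possibly one, say $m_0$. Also $|x_{m_0}|v_{m_0}\le|x^*v|+\sum_{m\ne m_0}|x_m|v_m$. Hence $\sum_m|x_m|v_m\le C(x^*Sx)^{1/2}$.

The logarithmic derivatives of $v_m$ and $w_m$ are $O(|\omega|)$ in $\omega$ and $O(1+\omega^2)$ in $\theta$. Differentiating $x^*Sx$ gives both inequalities. Integrating the first gives (C3), while (C1) and (C2) are immediate. ∎

Put $\vartheta(\omega)=\exp\{-|\omega|^\beta/(2B)\}$. Then $\operatorname{tr}S\le B\vartheta^2$ and $\vartheta(\Omega)=e^{-10L}$, so
$$\int_{|\omega|>\Omega}(1+\omega^2)\vartheta(\omega)^2\,d\omega\le Ce^{-10L}. \tag{5}$$

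**Lemma 2.** *For every $z$, $\|K_z-\tilde K_z\|\le Ce^{-3L}$. Conditional mutual informations between disjoint subvectors of $y$ differ by at most $1$ in the two models. Moreover,*
$$\sum_z\int|p(z,y)-\tilde p(z,y)|\,dy\le\varepsilon/2 .$$

*Proof.* For $|\omega|\le\Omega$, the interpolation error of $e^{\mathrm i\omega t}$ is at most $2\Omega^d/d!\le2e^{-d}$. For any $\omega$ it is at most $1+d$, because the Lebesgue constant of $d$ Chebyshev nodes is at most $d$. Integrating the squared error against $S_{mm}$ and using (5) gives
$$\mathrm E|f_m(t_j)-\tilde f_m(t_j)|^2\le e^{-8L}.$$
Each covariance entry therefore changes by at most $Ce^{-4L}$, which proves the norm bound.

Every principal log determinant of $I+K_z$ then changes by at most $Cne^{-3L}\le1/2$. A conditional mutual information is half a signed sum of four of them. Finally, the $L^1$ distance between $N(f_z,I)$ and $N(\tilde f_z,I)$ is at most $\|f_z-\tilde f_z\|$, whose mean is at most $\sqrt n\,e^{-4L}\le\varepsilon/2$. ∎

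## Appendix B Proof of the Screening Inequality

The following lemma bounds conditional dependence by a commutator. Commuting with a slowly varying weight is in the spirit of Combes and Thomas (1973). Here the estimate involves no condition number.

**Lemma 3.** *Let $y\sim N(0,\Sigma)$ with $\Sigma\succ0$, and let $\mathcal A,\mathcal B,\mathcal C$ partition its coordinates. If $D$ is diagonal, with entries $1$ on $\mathcal A$ and $0$ on $\mathcal C$, then*
$$I(y_{\mathcal A};y_{\mathcal C}\mid y_{\mathcal B})\le\tfrac14\big\|\Sigma^{-1/2}(D\Sigma-\Sigma D)\Sigma^{-1/2}\big\|_F^2 .$$

*Proof.* Give $\mathbb R^n$ the inner product $\langle u,v\rangle=u^T\Sigma v$. The norm on the right is the Hilbert–Schmidt norm of the antisymmetric form $\varpi(u,v)=\langle Du,v\rangle-\langle u,Dv\rangle$.

Let $\mathcal H$ be the space of vectors supported on $\mathcal B$, and let $\rho_j<1$ be the partial canonical correlations. The canonical variates give two orthonormal families $(a_j)$ and $(c_j)$ in $\mathcal H^\perp$. They are supported on $\mathcal A\cup\mathcal B$ and $\mathcal B\cup\mathcal C$ respectively, and $\langle a_j,c_k\rangle=\rho_j1\{j=k\}$.

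Both $Da_j-a_j$ and $Dc_j$ lie in $\mathcal H$, so $\varpi(a_j,c_j)=\rho_j$. Put $e_j=(c_j-\rho_ja_j)/(1-\rho_j^2)^{1/2}$. The $a_j$ and $e_j$ together are orthonormal, and
$$\varpi(a_j,e_j)=-\varpi(e_j,a_j)=\rho_j/(1-\rho_j^2)^{1/2}.$$
The squared norm is thus at least
$$2\sum_j\frac{\rho_j^2}{1-\rho_j^2}\ge-2\sum_j\log(1-\rho_j^2)=4I(y_{\mathcal A};y_{\mathcal C}\mid y_{\mathcal B}).\qquad∎$$

*Proof of Theorem 3.* Keep $\Omega=(20BL)^{1/\beta}$, and put $\Gamma=B(1+2\Omega)^{\beta-1}$. Then $\Gamma\asymp L^{1-1/\beta}$ and $L\le\Gamma\Omega\le CL$.

**Step 1: a cutoff.** We use the classical construction by repeated convolution (Hörmander, 1983, Section 1.3). Let $\psi$ be the density of $a$ plus a sum of independent variables, each uniform on an interval starting at zero. Two of the intervals have length $W/4$. The others have lengths $4e\Gamma/j$ for $1\le j\le\lceil2\Gamma\Omega\rceil$. By the assumption on $W$, the support of $\psi$ lies in $[a,a+W]$.

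A uniform density of width $w$ has Fourier transform bounded by $\min\{1,2/(w|\xi|)\}$. In particular, the factor indexed by $j$ is at most $1/e$ when $j\le2\Gamma|\xi|$. Hence
$$|\hat\psi(\xi)|\le e\,\zeta(\xi)\,e^{-2\Gamma\min(|\xi|,\Omega)},\qquad\zeta(\xi)=\min\Big\{1,\frac{64}{W^2\xi^2}\Big\},\qquad\int\zeta^2\le\frac CW. \tag{6}$$
Let $\varphi$ be the distribution function of $\psi$. We apply Lemma 3 with $D_{jj}=1-\varphi(t_j)$ and $\Sigma=I+K_z$.

**Step 2: removing the design and the states.** Let $E(\omega)$ be the $n\times M$ matrix with entries $e^{\mathrm i\omega t_j}1\{z_j=m\}$, so that $K_z=\int ESE^*\,d\omega$. Insert
$$\varphi(t)-\varphi(t')=\frac1{2\pi}\int\hat\psi(\xi)\frac{e^{\mathrm i\xi t}-e^{\mathrm i\xi t'}}{\mathrm i\xi}\,d\xi$$
into the commutator, and shift $\omega$ for each fixed $\xi$. Writing $\xi=\omega-\omega'$, we obtain
$$D\Sigma-\Sigma D=\frac1{2\pi\mathrm i}\iint\hat\psi(\xi)\,E(\omega)\frac{S(\omega)-S(\omega')}{\xi}E(\omega')^*\,d\omega\,d\omega' .$$
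The integral converges absolutely by (6) and the estimates in Step 3.

Put $\tau(\omega)=e^{-L}/\{\pi(1+\omega^2)\}$ and $F=S+\tau I$. The matrix $\int\tau EE^*$ has trace $ne^{-L}\le1$, so $\int EFE^*\preceq\Sigma$. Therefore $g\mapsto\Sigma^{-1/2}\int EF^{1/2}g$ is a contraction from $L^2(\mathbb R;\mathbb C^M)$ to $\mathbb C^n$. Composition with contractions cannot increase a Hilbert–Schmidt norm. Lemma 3 now gives
$$I_z(y_{\mathcal A};y_{\mathcal C}\mid y_{\mathcal B})\le\iint|\hat\psi(\xi)|^2H(\omega,\omega')^2\,d\omega\,d\omega', \tag{7}$$
where
$$H(\omega,\omega')=|\xi|^{-1}\big\|F(\omega)^{-1/2}\{S(\omega)-S(\omega')\}F(\omega')^{-1/2}\big\|_F .$$

**Step 3: estimating the integral.** First suppose that $|\xi|\le\Omega$ and $\min(|\omega|,|\omega'|)\le\Omega$. Put $x=\Gamma|\xi|$. By (C3) and $|(\log\tau)'|\le1$,
$$\pm\{S(\omega)-S(\omega')\}\preceq(e^x-1)F(\omega),\qquad F(\omega)\preceq e^xF(\omega').$$
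Thus $H\le\sqrt M\,\Gamma e^{2x}$. By (6), this region contributes at most $C\Omega\Gamma^2/W$ to (7).

For the remaining pairs we use the bound
$$H(\omega,\omega')\le Ce^L\{\vartheta(\omega)+\vartheta(\omega')\}, \tag{8}$$
which holds everywhere and follows from $F\succeq\tau I$. If $|\xi|\ge1$, use (C2), the inequality $(1+\omega'^2)^{1/2}\le2|\xi|(1+\omega^2)^{1/2}$, and the same inequality with $\omega,\omega'$ exchanged. If $|\xi|<1$, use (C2) and the following consequence of (C3):
$$\|S(\omega)-S(\omega')\|_F\le|\xi|\exp\{B(2+|\omega|)^{\beta-1}\}\operatorname{tr}S(\omega).$$

By (6) and (8), the region $|\xi|>\Omega$ contributes at most $Ce^{2L-4\Gamma\Omega}/W$. By (5), the region $\min(|\omega|,|\omega'|)>\Omega$ contributes at most $Ce^{-8L}/W$. Since $\Omega\Gamma^2\asymp L^{2-1/\beta}$, the theorem follows. ∎

## Appendix C Short Summaries of the Past States

We work in the interpolated model. A *summary at index $i$* consists of a state $m$, a set $R\subset\{1,\dots,i\}$ and a labeling of $R$ by states. It *fits $z$ with loss $\kappa$* if $m=z_i$, its labeling equals $z_R$, and
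$$\tilde I_z\big(y_{\{1,\dots,i\}\setminus R};\,y_{>i}\mid y_R\big)\le\kappa .$$

**Lemma 4.** *Let $u=\log(32T/\varepsilon)$. There are nonrandom families $\mathcal S_i$ of summaries and a number $\kappa=o(L)$ such that*
$$\log|\mathcal S_i|\le(4\beta-1)u+o(L).$$
*With probability at least $1-\varepsilon/16$, for every $i$ some member of $\mathcal S_i$ fits $z$ with loss $\kappa$.*

*Proof.* Note that $u\le2L$.

**Step 1: the distant past.** Set $W=\lceil L^{1-1/\beta}\log^2L\rceil$ and $a=W\lfloor t_i/W\rfloor-W$. Define
$$\mathcal A=\{j:t_j<a\},\qquad\mathcal B=\{j\le i:t_j\ge a\},\qquad\mathcal C=\{j:j>i\}.$$
The times in $\mathcal B$ lie in $[a,a+2W)$. Theorem 3 and Lemma 2 give, for every $z$,
$$\tilde I_z(y_{\mathcal A};y_{\mathcal C}\mid y_{\mathcal B})=O(L/\log^2L). \tag{9}$$

**Step 2: the constant pieces.** By uniformization, the jump times lie in a Poisson process of rate $B$, which we extend to the whole line. Starting at $a$, its points define consecutive left-closed intervals, called *pieces*. Their lengths $g_1,g_2,\dots$ are independent exponentials. Let $\ell_j$ be the least integer $\ell\ge0$ with $2^{-\ell}\le g_j$. Put
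$$k=\Big\lceil\frac{\beta u}{\log L}+\frac L{(\log L)^{3/2}}\Big\rceil,\qquad\Lambda=\Big\lceil\frac{u+L/\sqrt{\log L}}{\log2}\Big\rceil .$$
Then $k=O(L/\log L)$ and $k\log L=\beta u+o(L)$. Also $\log\binom{\Lambda+k}k=O(L\log\log L/\log L)$.

The first $k$ pieces fail to cover $[a,a+2W)$ with probability at most
$$(2eBW/k)^k\le\exp\{-k\beta^{-1}\log L+O(k\log\log L)\}\le e^{-u}.$$
Next, $\Pr(\ell_j\ge\ell)\le2B\,2^{-\ell}$. A union bound over the ways of writing $\Lambda$ as a sum of $k$ nonnegative integers gives
$$\Pr\Big(\sum_{j\le k}\ell_j\ge\Lambda\Big)\le\binom{\Lambda+k}k(2B)^k2^{-\Lambda}\le e^{-u}.$$
As $i$ varies, $a$ takes at most $T$ values. With probability at least $1-2Te^{-u}=1-\varepsilon/16$, neither failure occurs for any of them. Assume this event.

**Step 3: the summary.** For a labeled set $J\subset\mathcal B$, put
$$\Phi(J)=\tilde I(y_J;U)=\tfrac12\log\det(I+\tilde K_J).$$
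This function is nondecreasing. It is also submodular, meaning that an observation adds less information to a larger set, because conditioning reduces Gaussian variances (see Krause and Guestrin, 2005). The rank of $\tilde K_J$ is at most $2WMd$, and its eigenvalues are $O(n)$. Hence $\Phi\le\Phi_*$ for an integer $\Phi_*=O(WL^2)$.

Consider the pieces that contain a time from $\mathcal B$. The *anchor* of piece $j$ is its leftmost point in $2^{-\ell_j}\mathbb Z$. It exists and lies in $[a,a+2W]$. Split the indices of $\mathcal B$ in each piece into two *halves*, those before the anchor and those at or after it. Order each half away from its anchor.

Start with $R_0=\emptyset$ and process the halves $H_1,H_2,\dots$ in time order, using the true labels. For $H_j$, record the integer
$$c_j=\lfloor\Phi(R_{j-1}\cup H_j)-\Phi(R_{j-1})\rfloor .$$
Obtain $R_j$ by adding the shortest initial segment of $H_j$ that increases $\Phi$ by at least $c_j$. Let $R$ be the final set. By construction,
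$$\sum_jc_j\le\Phi_*,\qquad\Phi(R_j\cup H_j)-\Phi(R_j)<1 .$$
There are at most $2k$ halves, so submodularity gives $\Phi(\mathcal B)-\Phi(R)\le2k$. Since the observations are independent given $U$,
$$\tilde I_z(y_{\mathcal B\setminus R};y_{\mathcal C}\mid y_R)\le\tilde I_z(y_{\mathcal B\setminus R};U\mid y_R)=\Phi(\mathcal B)-\Phi(R)\le2k .$$
By (9) and the chain rule, the summary $(z_i,R,z_R)$ has loss $o(L)$.

**Step 4: counting.** The summary is determined by $z_i$, the anchors, their labels and the integers $c_j$. Indeed, one moves away from each anchor through the indices in $\mathcal B$, assigning its label, until $\Phi$ has risen by $c_j$. This stops inside the true half, so the endpoints of the pieces are never needed. Let $\mathcal S_i$ contain all summaries that can arise on the event of Step 2.

The number of anchors has at most $k$ values. Their integer parts are nondecreasing and have at most $2^{k+2W}$ possibilities. Their levels $\ell_j$ have at most $\binom{\Lambda+k}k$ possibilities, and their fractional parts then have at most $2^\Lambda$. The labels and $z_i$ have at most $M^{k+1}$. The logarithm of the product is at most $u+o(L)$.

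Finally, $\Phi_*/k$ is at most $L^{2-1/\beta}$ times a power of $\log L$. The integers $c_j$ therefore contribute at most
$$\log\binom{\Phi_*+2k}{2k}\le2k\{(2-1/\beta)\log L+O(\log\log L)\}=(4\beta-2)u+o(L).\qquad∎$$

## Appendix D Proof of Accuracy and Cost

The martingale decomposition below is standard (Del Moral, 2004), and its use with $\chi^2$ divergences is close to Golowich et al. (2026). We average over the data and allow an arbitrary reference density, which lets us use Lemma 4.

Let $G$ be the set of admissible sequences that are fitted with loss $\kappa$ at every $i$. The true sequence is inadmissible with probability at most $b(Bh)^2/2\le\varepsilon/16$. Hence $\Pr(z\notin G)\le\varepsilon/8$. Write $\mathrm E_*$ for expectation over the algorithm with $y$ fixed.

**Step 1: a martingale.** Induction on $l$ shows that, for admissible $x$,
$$\mathrm E_*[\hat Z_l\mu_l(x)]=\gamma_l(x). \tag{10}$$
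For $\gamma_l(x)>0$, define
$$\phi_l(x)=\sum_{z\in G:\ z_{\le i_l}=x}\frac{\tilde p(z,y)}{\gamma_l(x)},\qquad V_l=\frac{\hat Z_l}N\sum_{j=1}^N\phi_l(x_l^j).$$
Then $V_0=\sum_{z\in G}\tilde p(z,y)$ and $V_b\le\hat Z$. Given all draws before step $l$, the variable $V_l$ has mean $V_{l-1}$ and variance at most $\hat Z_l^2\mu_l(\phi_l^2)/N$.

Put $i=i_l$, and let $\varrho(y_{>i}\mid y_{\le i})$ be any positive conditional density. By (10), $\int\mathrm E_*[\hat Z_l]\varrho\,dy\le1$. Cauchy–Schwarz and (10) give
$$\int\mathrm E_*|V_l-V_{l-1}|\,dy\le\sqrt{\chi_l/N},\qquad\chi_l=\sum_x\int\frac{\gamma_l(x)\phi_l(x)^2}{\varrho}\,dy. \tag{11}$$
For $l=b$, we have $\chi_b\le1$.

**Step 2: the reference density.** Let $l<b$. Each summary $s\in\mathcal S_i$ defines a density $\varrho_s(z_{>i},y_{>i}\mid y_{\le i})$ as follows. Run the chain forward from the state in $s$. Then draw $y_{>i}$ from its Gaussian law given $y_R$, using the labels in $s$ and $z_{>i}$. Let $\bar\varrho$ be the average of the $\varrho_s$, and take $\varrho=\sum_{z_{>i}}\bar\varrho$.

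For $z\in G$, choose a fitting summary, with set $R(z)$. Apply Cauchy–Schwarz to the sum over $z_{>i}$ in $\phi_l$, and use $\bar\varrho\ge\varrho_s/|\mathcal S_i|$. The transition probabilities cancel, leaving
$$\chi_l\le|\mathcal S_i|\sum_{z\in G}p(z)\int\tilde p(y\mid z)\,\frac{\tilde p(y_{>i}\mid y_{\le i},z)}{\tilde p(y_{>i}\mid y_{R(z)},z)}\,dy .$$

For two Gaussian vectors with canonical correlations $\rho_j$, the ratio of their joint density to the product of the marginals has mean $\prod_j(1-\rho_j^2)^{-1}$ under the joint law. This equals $e^{2I}$, where $I$ is their mutual information. Applied conditionally on $y_{R(z)}$, this bounds the last integral by $e^{2\kappa}$. By Lemma 4,
$$\chi_l\le(T/\varepsilon)^{4\beta-1}e^{o(L)} .$$

**Step 3: conclusion.** Choose $L_0$ so that this $o(L)$ term is at most $\delta L/2$. Since $b=O(T^2/\varepsilon)$, the stated $N$ makes $\sum_l\sqrt{\chi_l/N}\le\varepsilon/8$. By (11),
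$$\int\mathrm E_*\big(\tilde p(y)-\hat Z\big)_+dy\le\Pr(z\notin G)+\varepsilon/8\le\varepsilon/4 .$$
Since $\mathrm E_*\hat Z\le\tilde p(y)$, the integrated absolute error is at most twice this. Lemma 2 and (10) now give
$$\int\mathrm E_*|\hat Z-p(y)|\,dy\le\varepsilon,\qquad\sum_z\int\big|\mathrm E_*[\hat Z\,1\{\hat z=z\}]-p(z,y)\big|\,dy\le\varepsilon. \tag{12}$$

The first inequality is the likelihood bound. Adding the two yields
$$\sum_z\int|p(y)\hat p(z\mid y)-p(z,y)|\,dy\le2\varepsilon,$$
which is the total variation bound. The operation count follows from (4) and $L^3=O((n/\varepsilon)^{\delta/2})$. ∎

## Appendix E Proof for Unknown Parameters

**Step 1: covering the parameter set.** The set $\mathcal P_B$ is a finite union of convex polytopes, each of dimension at most $c_0=B^2+3B+1$. On each polytope we bound the Lipschitz constants of $\Theta\mapsto p(z,y\mid\Theta)$ in $L^1$.

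Put $\Sigma=\sigma^2I+K_z$. By the formula for Gaussian Fisher information, the derivative of the $N(0,\Sigma)$ density has $L^1$ norm at most $\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|_F$. For the parameter $\sigma^2$, this is $O(\sqrt n)$.

For a kernel parameter, Lemma 1 and (5) give $\pm\dot\Sigma\preceq CLK_z+e^{-2L}I$. Since $\tilde K_z$ has rank at most $r$, Lemma 2 gives $\operatorname{tr}(\Sigma^{-1}K_z)\le r+1$. Thus $\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}$ has trace norm, and hence Frobenius norm, $O(L^2T)$.

For the rates, use
$$e^{tQ}-e^{tQ'}=\int_0^te^{(t-s)Q}(Q-Q')e^{sQ'}ds .$$
All off-diagonal rates are at least $1/B$, so $e^{sQ'}$ contracts row vectors of sum zero by the factor $e^{-s/B}$ in $\ell^1$. The difference is therefore at most $C\min(t,1)\|Q-Q'\|$. With $t_0=0$, we have $\sum_i\min(t_i-t_{i-1},1)\le2T$, so the Lipschitz constant is $O(T)$.

It follows that $\mathcal P_B$ can be partitioned into
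$$\mathcal N=O\big(\sqrt n\,(L^2T/\varepsilon)^{c_0}\big)$$
cells of $L^1$ diameter at most $\varepsilon$. The factor $\sqrt n$ is absent when $\sigma^2$ is known.

**Step 2: sampling.** We use importance sampling with estimated likelihoods (Tran et al., 2013). Draw $J=\lceil\mathcal N/\varepsilon^2\rceil$ values $\Theta_j$ from the prior, and run Algorithm 1 for each. Select a run with probability proportional to its likelihood estimate, and return its parameter and sequence. Let $\bar Z$ be the average of the estimates.

The expected $\ell^1$ error of the empirical cell frequencies is at most $\sqrt{\mathcal N/J}\le\varepsilon$. Replacing each parameter by a representative of its cell shows that
$$\int\mathrm E_*\Big|J^{-1}\sum_jp(y\mid\Theta_j)-p(y)\Big|\,dy\le3\varepsilon .$$
The first inequality in (12), applied at each $\Theta_j$, gives $\int\mathrm E_*|\bar Z-p(y)|\,dy\le4\varepsilon$. By the second, the output law weighted by $\bar Z$ is within $\varepsilon$ in $L^1$ of the joint law of $(\Theta,z,y)$.

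As in Appendix D, the expected total variation error is at most $5\varepsilon/2$. Rescale $\varepsilon$ and $\delta$, and multiply the cost in Theorem 1 by $J$. ∎

## Appendix F Proof of Slow Mixing

The proof exhibits an overlap gap in the sense of Gamarnik (2021). Take $\sigma=1$, and put $\ell=\log n$ and $D=\lceil5\ell/\log\ell\rceil$. The covariance is $\Xi e^{-A(t-t')^2/4}$ for a positive definite $2\times2$ matrix $\Xi$. Constants may depend on the model, and $n$ is large.

**Step 1: typical configurations.** Let $\bar y$ replace $y$ by its averages over consecutive groups of $\lceil\sqrt n\rceil$ indices, the last group possibly being shorter. Call $(\mathbf f,z)$ *typical* if:

- (a) $\|f_z-\bar y\|^2\le n^{2/3}$;
- (b) at the design points, each $f_m$ is within $1/n$ of a polynomial of degree less than $D$;
- (c) $\max_i|f_1(t_i)-f_2(t_i)|>n^{-1/8}$.

Outside probability $O(e^{-\ell^2})$, there are at most $\ell^2$ jumps, both curves and their derivatives are bounded by $\ell^2$, and the averaged noise has squared norm at most $n^{2/3}/4$. The squared averaging error of $f_z$ is then $O(\ell^6\sqrt n)$, so (a) holds.

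The variance of $f_m^{(D)}(t)$ is at most $C^DD!$. The Taylor remainder therefore has standard deviation at most $C^D/\sqrt{D!}\le n^{-2}$. So (b) fails with probability $O(ne^{-n^2/2})$.

For (c), choose $k=\lfloor\ell/(8\log\ell)\rfloor$ equally spaced design points, with spacing $s\ge1/(2k)$. The correlation matrix of $f_1-f_2$ at these points has entries $w^{(j-l)^2}$, where $w=e^{-As^2/4}$. By Vandermonde's formula (see Loh and Lam, 2000), its determinant is
$$\prod_{j<k}(1-w^{2j})^{k-j}\ge(c/k)^{k^2}.$$
Bounding the Gaussian density by its maximum shows that (c) fails with probability at most $\exp(-k\ell/8+\frac12k^2\log k+Ck^2)$.

The configuration is thus atypical with probability at most $\eta=\exp\{-\ell^2/(150\log\ell)\}$. By Markov's inequality, atypical configurations have posterior mass at most $\sqrt\eta$, with probability tending to one over $y$.

**Step 2: two separated classes.** Let $(\mathbf f,z)$ and $(\mathbf f',z')$ be typical for the same $y$. Suppose that $(z_i,z_i')=(m,m')$ at $n/20$ or more indices. By (a), $|f_m-f'_{m'}|\le Cn^{-1/6}$ at $n/40$ or more design points.

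Choose $D$ of these points with consecutive spacings at least $1/(80D)$. Their Lebesgue constant on $[0,1]$ is at most $(160D)^{D-1}/(D-1)!=n^{o(1)}$. By (b) and Lagrange interpolation,
$$\max_i|f_m(t_i)-f'_{m'}(t_i)|\le n^{-1/6+o(1)}. \tag{13}$$

Suppose that $z$ and $z'$ disagree on a fraction in $[0.1,0.9]$ of the indices. Then (13) holds for one pair with $m=m'$ and one with $m\ne m'$. These pairs share a coordinate, which contradicts (c) for $\mathbf f$ or $\mathbf f'$. If $\mathbf f=\mathbf f'$, any disagreement of at least $0.1$ contradicts (c).

Disagreement below $0.1$ is therefore an equivalence relation on typical configurations, and it has at most two classes. No transition allowed in the theorem goes directly from one class to the other.

**Step 3: both classes have mass at least $n^{-3}$.** Let $\bar z$ be $z$ with its labels exchanged. We have $p(\bar z)\ge(c/n)p(z)$ for every $z$. Indeed, each value of $z_1$ has probability at least $c/n$, the product of the holding probabilities is bounded below, and the counts of the two kinds of switch differ by at most one.

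Since $\Xi$ is positive definite, $C^{-1}K_z\preceq K_{\bar z}\preceq CK_z$. The eigenvalues $\lambda_j$ of $(I+K_{\bar z})^{-1}(I+K_z)$ thus lie in $[1/C,C]$, and
$$\mathrm{KL}\big(p(\cdot\mid z)\,\|\,p(\cdot\mid\bar z)\big)\le C\sum_j|\lambda_j-1|\le C\operatorname{tr}\{K_{\bar z}(I+K_{\bar z})^{-1}\}\le C(2D+1).$$
The last step holds because $f_{\bar z}$ has mean squared distance at most $n^{-3}$ from a space of dimension at most $2D$.

The negative part of the log likelihood ratio has mean at most one, and $D=o(\ell)$. Markov's inequality gives $p(y\mid\bar z)\ge p(y\mid z)/n$ with probability tending to one under the joint law of $(z,y)$.

Hence, with probability tending to one over $y$, at least half of the posterior mass is on typical configurations with $p(\bar z\mid y)\ge cn^{-2}p(z\mid y)$. Those in one of the classes have mass at least $1/4$. Every typical configuration carrying one of their exchanged sequences belongs to the other class. That class therefore has mass at least $cn^{-2}/4-\sqrt\eta\ge n^{-3}$.

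**Step 4: conclusion.** Start from the posterior conditioned on the lighter class, whose mass lies in $[n^{-3},1/2]$. By invariance, the law at every later step has density at most $n^3$ relative to the posterior.

To leave the class, the chain must visit an atypical configuration. Within $\exp\{\ell^2/(400\log\ell)\}$ steps, this has probability at most
$$n^3\sqrt\eta\,\exp\{\ell^2/(400\log\ell)\}=o(1).$$
The total variation distance from the posterior is therefore at least $1/2-o(1)$. ∎
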